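# The Prior-Independent Competition Complexity of Prophet Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brustle, Correa, Dütting, Ezra, Feldman and Verdugo showed that an online algorithm choosing one value from $\Theta(\log\log(1/\varepsilon))$ consecutive copies of a sequence of independent values can obtain a $(1-\varepsilon)$ fraction of the expected maximum of one copy. Their algorithm knows the distributions. We ask how many copies are needed when it does not, and prove that the answer is
$$\Theta\left(\sqrt{\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}}\right).$$
One threshold per copy attains this rate, and for such algorithms we also find the leading constant. Algorithms that only compare values need quadratically more copies. For both general and comparison-based algorithms, we determine the whole trade-off between samples and copies up to constant factors. Finally, for independent regular buyers that need not be identical, we show that $\Theta(\log(1/\varepsilon))$ copies are necessary and sufficient for a prior-independent truthful auction, online or offline, to earn a $(1-\varepsilon)$ fraction of the optimal revenue on one copy.

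## 1 Introduction

The theorem of Bulow and Klemperer [5] says that competition can replace information. With i.i.d. regular buyers, a seller who knows nothing about the distribution but recruits one more buyer earns at least as much as a fully informed seller.

Brustle et al. [3, 4] showed that competition can also replace foresight. In the single-choice prophet inequality problem, an online algorithm can guarantee only half of the expected maximum [19]. If it faces $k$ copies of the instance while the prophet faces one, its relative loss is doubly exponentially small in $k$. The algorithm of [3] achieves this by placing thresholds at quantiles of the maximum that are themselves doubly exponentially small. It therefore depends on events that are far too rare to be seen in $k$ copies.

This paper asks whether competition can replace information and foresight together, and how much of it is needed.

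### 1.1 The Model

We use the block model of [3]. An instance consists of $n$ independent non-negative values. The algorithm sees $k$ independent copies of it, called blocks, one value at a time, and may accept one value on arrival. The benchmark is the expected maximum of one block.

Our change is that the distributions are unknown. The algorithm sees the values it rejects. It may also receive $s\ge0$ sample blocks in advance, from which it cannot select. The main case is $s=0$. The *prior-independent $(1-\varepsilon)$-competition complexity* is the least $k$ for which one algorithm obtains a $(1-\varepsilon)$ fraction of the benchmark whatever the distributions are.

Throughout, $L=\ln(1/\varepsilon)$, and $\varepsilon$ is smaller than an absolute constant. Hidden constants do not depend on $n$, $s$ or the distributions.

### 1.2 Our Contribution

Our first result gives the complexity for every number of samples.

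**Main Result 1 (Theorem 1):** With $s$ sample blocks, the prior-independent $(1-\varepsilon)$-competition complexity is $\Theta\big(\ln L+\sqrt{L/\ln(s+L)}\big)$.

Without samples, this is exponentially larger than the $\Theta(\ln L)$ copies needed with known distributions. It is still smaller than the $\Theta(L)$ copies needed by a fully informed algorithm with a single threshold [3]. Polylogarithmically many samples do not change the rate. The rate $O(\ln L)$ is recovered exactly when $s=\exp(\Omega(L/\ln^2L))$, so $\varepsilon^{-o(1)}$ samples suffice.

Our algorithm changes its threshold only between blocks. For this class we obtain the leading constant.

**Main Result 2 (Theorem 2):** Without samples, the prior-independent $(1-\varepsilon)$-competition complexity of block threshold algorithms is $(2+o(1))\sqrt{L/\ln L}$.

The algorithm does arithmetic on the values it has seen, and this is necessary. Call an algorithm *ordinal* if it only compares values.

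**Main Result 3 (Theorem 3):** With $s$ sample blocks, the prior-independent $(1-\varepsilon)$-competition complexity of ordinal algorithms is $\Theta\big(\ln L+L/\ln(s+L)\big)$.

The same rate governs arbitrary algorithms that must approximately stochastically dominate the prophet. With known distributions, this stronger guarantee costs at most a constant factor in copies [3]. With no prior information, it squares their number.

### 1.3 Our Techniques

The upper bound in [3] is proved through stochastic dominance, so by Main Result 3 we need a different argument. We let the algorithm fall behind the prophet at low values and pay for this with gains at high values.

The central step is a markdown rule. After a block with no sale, the next price is that block's maximum, minus a large multiple of the amount by which the maximum has just fallen. Surviving $t$ blocks requires $t$ consecutive record lows, which has probability at most $1/t!$. We can therefore afford a multiplier of roughly $t!$ while keeping the total expected markdown proportional to the spread of the maximum.

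The multipliers compound, because each fall must exceed the previous markdown. An initial relative markdown of order $\varepsilon$ grows by a factor $\exp((\frac12+o(1))k^2\ln k)$ within $k$ blocks. Once it reaches one, the price is zero and a sale is certain. A constant number of opening blocks gains enough to cover the expected markdowns.

Our lower bounds follow one history of ever larger falls. Wherever the algorithm stops on this history, some instance makes stopping there too costly.

### 1.4 Extension to Revenue

The Bulow–Klemperer theorem concerns revenue, and our framework covers this objective as well.

**Additional Result (Theorem 4):** For independent regular buyers, not necessarily identical, and without samples, $\Theta(L)$ copies are necessary and sufficient for a prior-independent truthful auction to earn a $(1-\varepsilon)$ fraction of the optimal revenue on one copy.

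The upper bound uses one anonymous price per block, computed from earlier bids. The lower bound applies even to offline auctions.

### 1.5 Related Work

The closest work is [3], which builds on the i.i.d. case in [4]. Ezra and Garbuz extended the framework to correlated values [9] and to random order [10], and Azar and Biran [2] to minimization. These papers give the algorithm distributional information. In random order, [10] obtains $\Theta(\sqrt L)$ for general algorithms and $\Theta(L/\ln L)$ for time-based thresholds. The latter bound uses a quantile of about $1/t$ after $t$ copies, and the same factorial decay underlies our ordinal bound. Our descent phase is a sample-based version of the doubly exponential quantile schedules in [3, 9].

Prophet inequalities from samples were introduced by Azar, Kleinberg and Weinberg [1]. Rubinstein, Wang and Weinberg [18] showed that using the largest sample as a threshold gives ratio $1/2$, and our opening phase uses such a threshold. See also Cristi and Ziliotto [8]. In this literature, the algorithm and the prophet choose among the same values.

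In that setting, Correa et al. [7] proved that an ordinal rule is asymptotically optimal for an unknown i.i.d. distribution without samples. Gravin, Sun and Tang [13] proved a general result of this kind for ordinal objectives. In the other direction, Chan, Chen and Jiang [6] found a small constant advantage for numerical algorithms in a two-choice secretary problem.

For non-identical regular buyers, Hartline and Roughgarden [15] showed that the second-price auction with two copies earns half of the optimal revenue. Fu, Liaw and Randhawa [12] obtained a constant fraction with one well-chosen duplicate. Marking up an observed bid, as we do in Section 5, is a known device in prior-independent auctions [11, 14].

### 1.6 Organization

Section 2 gives the definitions. Section 3 proves Main Results 1 and 2. Section 4 treats ordinal algorithms, and Section 5 treats revenue.

## 2 Preliminaries

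**The Block Model.** An instance is a tuple $F=(F_1,\dots,F_n)$ of distributions on $[0,\infty)$. Point masses are allowed. A block is a sequence of independent values $v_i\sim F_i$, and $M$ denotes its maximum. Outside Section 5 we assume that $\mathrm{OPT}=\mathbb E[M]$ is finite.

An algorithm sees $s$ sample blocks and then $k$ online blocks, all independent. It knows $n,k,s,\varepsilon$ and may randomize. We write $\mathrm{ALG}$ for the accepted value, which is $0$ if there is none. In the analysis, all blocks are drawn whether or not the algorithm reaches them.

**Definition 1.** The *prior-independent $(1-\varepsilon)$-competition complexity* of a class of algorithms with $s$ sample blocks is the least $k$ such that, for every $n$, some algorithm in the class satisfies $\mathbb E[\mathrm{ALG}]\ge(1-\varepsilon)\mathrm{OPT}$ for all $F_1,\dots,F_n$.

For $s=0$, this differs from the definition in [3] in the order of quantifiers: the algorithm is now chosen before the distributions.

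**Classes of Algorithms.**

- A *block threshold algorithm* chooses a threshold in $[0,\infty]$ before each block, using everything seen so far. It accepts the first value above the threshold and may treat equality in any way.
- An *ordinal algorithm* uses the values only through the outcomes ($<$, $=$ or $>$) of comparisons between them.

To *post price $T$* in a block means to accept its first value that is at least $T$. We call this a *sale* at price $T$.

**Notation.** Let $y(x)=\Pr[M\le x]$, and let $m=\min\{x\ge 0:y(x)\ge1/2\}$. Then $\Pr[M\ge m]\ge 1/2$, so $m\le2\,\mathrm{OPT}$. We measure the spread of $M$ below and above $m$ by
$$\sigma=\int_0^m y(x)\,dx=\mathbb E[(m-M)^+],\qquad \rho=\int_m^\infty(1-y(x))^2\,dx .$$
Note that $\mathbb E[\min(M,m)]=m-\sigma$.

Let $M_{(1)}\le M_{(2)}$ be the two smallest of $d\ge3$ independent copies of $M$. Then
$$\mathbb E[(m-M_{(1)})^+]\le d\sigma,\qquad \mathbb E[M_{(2)}-M_{(1)}]=\int_0^\infty d\,y(x)(1-y(x))^{d-1}dx\le d(\sigma+\rho).\tag{1}$$
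The first inequality bounds a maximum by a sum. The integrand in the second is the probability that exactly one copy is at most $x$.

**A Known Lower Bound.** We use the following result from [4, Theorem 2.2], in the form quoted in the proof of Theorem 1 of [3].

**Fact 1.** Even with known and identical distributions, $\Omega(\ln L)$ blocks are needed to guarantee $(1-\varepsilon)\mathrm{OPT}$.

An informed algorithm can generate its own samples, so Fact 1 applies to our model for every $s$.

## 3 General and Block Threshold Algorithms

This section proves the following two theorems.

**Theorem 1.** For every $s\ge0$, the prior-independent $(1-\varepsilon)$-competition complexity of the class of all online algorithms is
$$\Theta\left(\ln L+\sqrt{\frac{L}{\ln(s+L)}}\right).$$
The upper bound is attained by a deterministic block threshold algorithm. The lower bound holds even for i.i.d. instances.

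**Theorem 2.** For $s=0$, the prior-independent $(1-\varepsilon)$-competition complexity of block threshold algorithms is $(2+o(1))\sqrt{L/\ln L}$ as $\varepsilon\to0$.

Section 3.1 gives a procedure whose expected shortfall below $m$ is controlled by $\sigma+\rho$. Section 3.2 adds an opening phase that pays for this shortfall. Section 3.3 proves the lower bounds, and Section 3.4 combines the pieces.

*Warm-up: posting the previous maximum.* Suppose that in each block after the first we post the maximum of the preceding block. There is no sale in $k$ blocks only if the $k$ maxima are strictly decreasing, which has probability at most $1/k!$. Making this smaller than $\varepsilon$ takes about $L/\ln L$ blocks. With fewer blocks, a decreasing history can have probability far above $\varepsilon$, and the algorithm must be prepared to sell on it. The markdowns below force such a sale.

### 3.1 Clearance via Compounding Markdowns

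Fix $s\ge8$, $\delta\in(0,1)$ and an integer $r\ge1$. Let $h_j=2^{2^j+1}$ for $j\ge0$. Thus
$$h_0=4,\qquad h_{j+1}=h_j^2/2\ge 2h_j,\qquad \prod_{i<j}h_i=2^{j-2}h_j .\tag{2}$$
Let $J$ be the largest index with $2h_J\le s$, and put $h=h_J$. Then $\sum_{j\le J}h_j\le s<h^2$. Form disjoint groups of $h_0,\dots,h_J$ sample blocks, and let $W_j$ be the smallest block maximum in group $j$. Define
$$\pi_t=\prod_{j=1}^t(h+j),\qquad \lambda_t=2^{-t}h\,\pi_{t-1}=\prod_{j=0}^{t-1}\frac{h+j}{2}.$$

The *clearance procedure* uses $J+r+1$ online blocks and stops at the first sale.

- **Descent.** Post $W_0,\dots,W_{J-1}$, for one block each.
- **Markdown.** Post $T_0,\dots,T_r$, for one block each. Here $Z_0=W_J$, $Z_{t+1}$ is the maximum of the block assigned to $T_t$, and
$$T_0=(1-\delta)Z_0,\qquad T_t=\big(Z_t-\lambda_t(Z_{t-1}-Z_t)\big)^+\quad(t\ge1).$$

In the *ordinal version* of the procedure, we instead take $T_t=Z_t$ for all $t\ge0$.

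**Lemma 1.** Suppose that $\prod_{t=1}^r\lambda_t\ge1/\delta$, or, for the ordinal version, that $\pi_r\ge1/\delta$. Let $P$ be the sale price, with $P=0$ if there is no sale. Then
$$\mathbb E[(m-P)^+]\le\delta m+24(\sigma+\rho).$$

*Proof.* We first analyze the markdown phase run on its own. Let $G_t=Z_{t-1}-Z_t$.

*A sale is certain.* Suppose that $T_r$ is posted. Then $Z_{t+1}<T_t$ for all $t<r$. In particular, these prices are positive and were not truncated. Hence $G_1>\delta Z_0$, and $G_{t+1}>\lambda_tG_t$ for $1\le t<r$. It follows that
$$\lambda_rG_r\ge\delta Z_0\prod_{t=1}^r\lambda_t\ge Z_0\ge Z_r .$$
So $T_r=0$, and there is a sale. We may therefore bound $(m-P)^+$ by the sum of $(m-T)^+$ over all posted prices $T$.

*The cost of the markdowns.* By (1), the first price contributes at most
$$\delta m+\mathbb E[(m-Z_0)^+]\le\delta m+h\sigma.$$
For $t\ge1$, the price $T_t$ is posted only on the event $E_t=\{Z_0>Z_1>\dots>Z_t\}$.

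List the $h$ maxima of group $J$, followed by $Z_1,\dots,Z_t$. Given the multiset of these $h+t$ numbers, their order is uniformly random. The event $E_t$ requires entry $h+j$ to be the unique minimum of the first $h+j$ entries, for each $j=t,\dots,1$. Revealing the entries from the last one backwards shows that $E_t$ has conditional probability at most $1/\pi_t$.

On $E_t$, the two smallest entries are $Z_t$ and $Z_{t-1}$, and these are determined by the multiset. By (1) with $d=h+t$,
$$\mathbb E[\mathbf 1_{E_t}(m-T_t)^+]\le\mathbb E\big[\mathbf 1_{E_t}\big((m-Z_t)^++\lambda_tG_t\big)\big]\le\frac{\sigma}{\pi_{t-1}}+2^{-t}h(\sigma+\rho).$$
Since $\sum_{t\ge1}1/\pi_{t-1}\le2\le h$, the markdown phase contributes at most $\delta m+3h(\sigma+\rho)$ in total.

In the ordinal version, the terms involving $\delta$ and $\lambda_t$ are absent. There may be no sale, but only on $E_{r+1}$, and this adds at most $m/\pi_{r+1}\le\delta m$. So the same bound holds.

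*The descent.* Call the block with price $W_j$ stage $j$, for $j<J$, and call the markdown phase stage $J$. By symmetry, a fresh block maximum is strictly below $W_i$ with probability at most $1/(h_i+1)$. These events are independent for different $i$. By (2), stage $j$ is reached with probability at most $2^{2-j}/h_j$.

Reaching stage $j$ is independent of the samples and blocks that this stage uses. Given that it is reached, a stage $j<J$ contributes at most $h_j\sigma$, by (1). Therefore
$$\mathbb E[(m-P)^+]\le\delta m+\sum_{j=0}^J\frac{2^{2-j}}{h_j}\cdot3h_j(\sigma+\rho)\le\delta m+24(\sigma+\rho).\qquad\square$$

### 3.2 Paying for the Clearance

The full algorithm has four steps and stops at the first sale. We have not optimized the constants.

1. Skip 16 blocks, and let $\tau$ be their largest value.
2. Run a *probe*: a fixed number of blocks whose thresholds depend only on $\tau$ and are at least $\tau$.
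3. Post $\tau$ for 2000 blocks.
4. Run the clearance procedure, with parameters satisfying Lemma 1.

We leave the probe unspecified for now, so that Section 5 can reuse the analysis. Let the payoff $X$ be either the accepted value or the price at which it is sold, with $X=0$ if there is no sale. Define
$$u(\tau)=\mathbb E\big[(X-\tau)\mathbf 1[\text{sale in Step 2}]\;\big|\;\tau\big]\ge 0.$$
Call a number $\tau$ *good* if $y(\tau)\ge15/16$.

**Lemma 2.** Suppose that $\rho<\infty$, and that a number $B$ satisfies $u(\tau)\ge2\big(B-\mathbb E[\min(M,\tau)]\big)$ for every fixed good $\tau$. Then $\mathbb E[X]\ge B-\delta m$.

*Proof.* Let $U=\mathbb E[(X-m)^+]$, so that $\mathbb E[X]=m+U-\mathbb E[(m-X)^+]$. Let $A$ be the event that all block maxima of Step 3 are strictly below $\tau$. By symmetry, $\Pr[A]\le16/2016=1/126$.

A sale in Step 2 or 3 gives $X\ge\tau$. Step 4 is reached only on $A$, and its data are independent of $A$. Also, $\mathbb E[(m-\tau)^+]=\int_0^my(x)^{16}dx\le\sigma/2$. Lemma 1 now gives
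$$\mathbb E[(m-X)^+]\le\frac\sigma2+\frac{\delta m+24(\sigma+\rho)}{126}\le\sigma+\delta m+\frac\rho5.\tag{3}$$

Next we show that $U\ge\rho$. Let $\tau'$ be the largest value in the first 16 blocks of Step 3. It is an independent copy of $\tau$, and $\tau'\ge\tau>x$ implies $X>x$. For $x\ge m$ we have $1-y(x)^{16}\ge1-y(x)^2\ge\frac32(1-y(x))$. Hence
$$\Pr[X>x]\ge\tfrac12\big(1-y(x)^{16}\big)^2\ge(1-y(x))^2 .$$
Integrating gives $U\ge\rho$. With (3), we get $\mathbb E[X]\ge m-\sigma+\frac45U-\delta m$.

It remains to show that $U\ge\frac54\Gamma$, where $\Gamma=B-(m-\sigma)$. We may assume $\Gamma>0$. A good $\tau$ is at least $m$, and satisfies
$$\Gamma=B-\mathbb E[\min(M,\tau)]+\int_m^\tau(1-y(x))\,dx\le\frac{u(\tau)+\tau-m}{2}.$$
Outside $A$, there is a sale in Step 2 or 3. So for good $\tau$,
$$\mathbb E[(X-m)^+\mid\tau]\ge u(\tau)+(\tau-m)\Pr[A^c\mid\tau]\ge2\Gamma\Pr[A^c\mid\tau].$$
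Since $\Pr[y(M)<15/16]\le15/16$, the probability that $\tau$ is not good is at most $(15/16)^{16}<0.36$. Therefore $U\ge2\Gamma(1-0.36-1/126)\ge\frac54\Gamma$. $\square$

When the payoff is the accepted value, the probe consists of three blocks in which we accept the first value *strictly* above $\tau$.

**Lemma 3.** With this probe and $\delta=\varepsilon/2$, we have $\mathbb E[\mathrm{ALG}]\ge(1-\varepsilon)\mathrm{OPT}$.

*Proof.* We use the surplus argument of Samuel-Cahn [19]. Given $\tau$, each value in the $\ell$-th probe block is reached with probability at least $y(\tau)^\ell$, independently of the value itself. For good $\tau$,
$$u(\tau)\ge\sum_{\ell=1}^3y(\tau)^\ell\sum_{i=1}^n\mathbb E[(v_i-\tau)^+]\ge2\,\mathbb E[(M-\tau)^+]=2\big(\mathrm{OPT}-\mathbb E[\min(M,\tau)]\big).$$
Apply Lemma 2 with $B=\mathrm{OPT}$, and use $m\le2\,\mathrm{OPT}$. $\square$

### 3.3 Lower Bounds via Descending Histories

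All instances in this subsection have $n=2$ and values in $[0,1]$. On them, a $(1-\varepsilon)$-approximation satisfies $\mathrm{OPT}-\mathbb E[\mathrm{ALG}]\le\varepsilon$. Given $k$ and $s$, put
$$N=2s+2k,\qquad \eta=\frac{(eN)^{-2k}}{4k}.$$
Note that $\ln(1/\eta)=O(k\ln(s+k+1))$.

**Lemma 4.** Fix any algorithm and any numbers $0=g_0<g_1<\dots<g_{2k}\le1$, and let $x_j=1-g_j$. There are $j\in\{1,\dots,2k\}$ and an i.i.d. instance supported on $\{x_0,\dots,x_j\}$ such that
$$\Pr[M=x_j]=\eta^2\qquad\text{and}\qquad\Pr[\mathrm{ALG}\le x_j]\ge2\eta^2 .$$

*Proof.* We may assume that the algorithm accepts the last value if it gets there, since this can only increase $\mathrm{ALG}$. Consider the history in which all $2s$ sample values equal $1$ and the online values are $x_1,\dots,x_{2k}$. For some $j$, the algorithm stops at position $j$ of this history with probability at least $1/(2k)$.

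Let $F_1=F_2$ put mass $1/N$ on each of $x_1,\dots,x_{j-1}$, mass $\eta$ on $x_j$, and the remaining mass on $1$. Then $\Pr[M=x_j]=\eta^2$.

The mass on $1$ is at least $1-2k/N=s/(s+k)$. Thus all samples equal $1$ with probability at least $e^{-2k}$: this is trivial for $s=0$, and otherwise follows from $(1+k/s)^{2s}\le e^{2k}$. The input therefore agrees with the history through position $j$ with probability at least
$$e^{-2k}N^{-(j-1)}\eta\ge4k\eta^2.$$
In that case, the algorithm accepts $x_j$ with probability at least $1/(2k)$. $\square$

**Proposition 1.** If an algorithm with $s$ sample blocks and $k$ online blocks is a $(1-\varepsilon)$-approximation on all i.i.d. instances with $n=2$, then $L=O(k^2\ln(s+k+1))$.

*Proof.* Apply Lemma 4 with $g_j=(\eta^2/2)^{2k-j}$ for $j\ge1$. On the resulting instance,
$$\mathrm{OPT}\ge1-g_{j-1}-\eta^2g_j,\qquad\mathbb E[\mathrm{ALG}]\le1-2\eta^2g_j .$$
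Hence $\varepsilon\ge\eta^2g_j-g_{j-1}\ge\eta^2g_j/2\ge(\eta^2/2)^{2k}$. Taking logarithms proves the claim. $\square$

Against block threshold algorithms we can do better. We place a decoy at the start of the block, just above the threshold.

**Proposition 2.** Suppose that a block threshold algorithm with no samples and $k$ blocks is a $(1-\varepsilon)$-approximation on all instances with $n=2$. Then, with $K=k+1$,
$$L\le\tfrac12K(K+3)\ln K+K\ln(4e).$$

*Proof.* Let $g_K=1$ and $g_{t-1}=g_t/(4eK^{t+1})$ for $t=K,\dots,1$. Let $x_t=1-g_t$. Consider the history whose $t$-th block is $(0,x_t)$ for $t=1,\dots,k$.

Let $t^*$ be the first $t$ for which the threshold in block $t$ of this history is at most $x_t$. Set $t^*=K$ if there is no such $t$. Nothing is accepted before block $t^*$. Fix $t$ with $\Pr[t^*=t]\ge1/K$, where the probability is over the algorithm's coins.

Let $F_1$ give $1-g_t/2$ with probability $1/K$, and $0$ otherwise. Let $F_2$ be uniform on $\{x_0,\dots,x_{t-1}\}$. Then $\mathrm{OPT}\ge1-g_{t-1}$. The first $t-1$ blocks agree with the history with probability
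$$\left(\frac{1-1/K}{t}\right)^{t-1}\ge\frac1{eK^{t-1}}.$$

Suppose that they agree and that $t^*=t$. If $t=K$, the algorithm gets $0$. If $t\le k$, then with probability $1/K$ block $t$ begins with $1-g_t/2>x_t$, which the algorithm accepts. In both cases,
$$\mathbb E[\mathrm{ALG}]\le1-\frac{1}{eK^{t+1}}\cdot\frac{g_t}{2}=1-2g_{t-1}.$$
Thus $\varepsilon\ge g_{t-1}\ge g_0=(4e)^{-K}K^{-K(K+3)/2}$. $\square$

### 3.4 Putting It All Together

*Proof of Theorems 1 and 2.* For the upper bounds, run the algorithm of Lemma 3 with
$$s'=\max\{8,\min\{s,\lfloor1/\varepsilon\rfloor\}\}$$
sample blocks. If $s<8$, first skip eight online blocks and use them as the samples. This is a deterministic block threshold algorithm with $J+r+O(1)$ blocks, where $J\le\log_2\log_2s'=O(\ln L)$.

We take the least $r$ with $\prod_{t\le r}\lambda_t\ge2/\varepsilon$. Since $h/2\ge\sqrt h\ge(s')^{1/4}$, we have $\lambda_t\ge(s')^{t/4}$. We also have $\lambda_t\ge t!/2^t$. Therefore
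$$\sum_{t=1}^r\ln\lambda_t\ge\max\left\{\frac{r^2}{8}\ln s',\ \frac{r^2}{2}\ln r-O(r^2)\right\}.$$
The first estimate gives $r=O(\sqrt{L/\ln s'})$; rounding is harmless because $\ln s'\le L$. The second gives $r\le(2+o(1))\sqrt{L/\ln L}$, which is the upper bound of Theorem 2.

Together, the two estimates give $r=O(\sqrt{L/\ln(s'+L)})$. If $s\le1/\varepsilon$, then $s'\ge s$. Otherwise $r=O(1)$. In both cases we obtain the upper bound of Theorem 1.

For the lower bounds, we may assume $k+1\le L$. Proposition 1 then gives $k=\Omega(\sqrt{L/\ln(s+L)})$, and Fact 1 gives $k=\Omega(\ln L)$. This proves Theorem 1.

Finally, Proposition 2 gives $L\le(\frac12+o(1))k^2\ln k$ for block threshold algorithms without samples. Either $k>2\sqrt L$, or $\ln k\le(\frac12+o(1))\ln L$. In both cases $k\ge(2-o(1))\sqrt{L/\ln L}$. $\square$

We do not know the leading constant for algorithms that may change their threshold within a block.

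## 4 Ordinal Algorithms

Say that an algorithm *$(1-\varepsilon)$-dominates* the prophet if $\Pr[\mathrm{ALG}\ge x]\ge(1-\varepsilon)\Pr[M\ge x]$ for every instance and every $x>0$.

**Theorem 3.** For every $s\ge0$, the prior-independent $(1-\varepsilon)$-competition complexity of ordinal algorithms is
$$\Theta\left(\ln L+\frac{L}{\ln(s+L)}\right).$$
The least number of blocks with which some prior-independent algorithm, ordinal or not, $(1-\varepsilon)$-dominates the prophet has the same order.

*Proof.* For the upper bound, use Lemma 3 with the ordinal version of the clearance procedure, and with $s'$ as in Section 3.4. Every finite threshold is a previously observed value selected by comparisons, so the algorithm is ordinal.

We need $\pi_r\ge2/\varepsilon$. Since $\pi_r\ge\max\{(s')^{r/2},r!\}$, it suffices to take $r=O(L/\ln(s'+L))$. The upper bound follows as in Section 3.4.

Next, any ordinal algorithm that is a $(1-\varepsilon)$-approximation on all instances also $(1-\varepsilon)$-dominates the prophet. To see this, fix $x>0$ and $\gamma>0$, and apply the map
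$$v\mapsto\mathbf 1[v\ge x]+\frac{\gamma v}{1+v}$$
to all values. This map is strictly increasing, so the algorithm stops at the same position. Apply the approximation guarantee to the transformed instance and let $\gamma\to0$.

It remains to prove the lower bound for an arbitrary algorithm that $(1-\varepsilon)$-dominates the prophet. Apply Lemma 4 with any levels, and take $x=x_{j-1}$. We obtain $1-2\eta^2\ge(1-\varepsilon)(1-\eta^2)$, so $\varepsilon\ge\eta^2$. Hence $L=O(k\ln(s+k+1))$, which gives $k=\Omega(L/\ln(s+L))$ as before.

Dominance implies a $(1-\varepsilon)$-approximation by integration over $x$. Fact 1 therefore supplies the term $\ln L$. $\square$

## 5 Extension to Revenue

Now each value belongs to a different buyer. A distribution is *regular* if its revenue curve
$$R(q)=q\cdot\sup\{p:\Pr[v\ge p]\ge q\}$$
is concave on $(0,1]$. Uniform distributions and deterministic values are regular.

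A *truthful auction* is a distribution over deterministic, dominant-strategy, individually rational single-item auctions in which losers pay nothing. In such an auction, each buyer faces a price determined by the other bids and the coins. The winner, if any, has value at least her price and pays that price [17].

Let $\mathrm{REV}$ be the optimal revenue on one block when the distributions are known. It is finite for regular distributions, because their revenue curves are bounded. Without additional buyers, learning a $(1-\varepsilon)$-optimal auction takes polynomially many samples [16].

**Theorem 4.** Without samples, $\Theta(L)$ blocks are necessary and sufficient for a prior-independent truthful auction to earn $(1-\varepsilon)\mathrm{REV}$ on every instance with independent regular buyers. The upper bound is attained online, with one price per block computed from the bids in earlier blocks. The lower bound holds for offline auctions and $n=2$.

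Lemma 5 proves the upper bound, and Proposition 3 the lower bound.

Let $\delta=\varepsilon/3$, $I=\lceil\log_2(1/\delta)\rceil$ and $z_j=2^{-j}\tau$. We run the algorithm of Section 3.2 with the following probe: for $j=0,\dots,I$, post $\tau+z_j$ for 16 blocks. The clearance procedure uses eight skipped blocks as its samples. The total number of blocks is $O(L)$. The mechanism is truthful, since no buyer's bid affects whether she receives an offer or at what price.

**Lemma 5.** On regular instances, this mechanism earns at least $(1-\varepsilon)\mathrm{REV}$.

*Proof.* Posting a price to one block shows that $p\Pr[M\ge p]\le\mathrm{REV}$ for all $p$. Hence $m\le2\,\mathrm{REV}$ and $\rho<\infty$. The proofs of Lemmas 1 and 2 did not otherwise use finiteness of $\mathbb E[M]$. Let $X$ be the price paid. Fix a good $\tau$, and let $q_j=\Pr[M>\tau+z_j]\le1/16$.

*The gain of the probe.* If the probe sells at level $j^*$, its excess over $\tau$ is $z_{j^*}\ge\sum_{j=j^*}^Iz_j/2$. The probability of a sale at level $j$ or earlier is at least $1-(1-q_j)^{16}$. By concavity on $[0,1/16]$, this is at least $10q_j$. Thus
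$$u(\tau)\ge5\sum_{j=0}^Iz_jq_j.\tag{4}$$

*The benchmark.* Let $a=2\tau$. In a truthful auction, the winner's payment is at most $\min(M,a)$ unless her price exceeds $a$. Each price is independent of the buyer's own value, so
$$\mathrm{REV}\le\mathbb E[\min(M,a)]+\sum_{i=1}^n\sup_{p>a}p\Pr[v_i\ge p].\tag{5}$$

Let $b_i=\Pr[v_i>a]\le1/16$. Take $p>a$ with $w=\Pr[v_i\ge p]>0$, and take $q\in(b_i,1)$. Then $w<q$. By concavity and $R_i(1)\ge0$,
$$aq\ge R_i(q)\ge\frac{1-q}{1-w}R_i(w)\ge(1-q)\,pw .$$
Letting $q\downarrow b_i$ gives $pw\le ab_i/(1-b_i)$. So the sum in (5) is at most
$$a\sum_i\frac{b_i}{1-b_i}\le a\left(\prod_i\frac1{1-b_i}-1\right)=\frac{2\tau q_0}{1-q_0}\le\frac{32}{15}z_0q_0 .$$

Splitting the interval $[\tau,2\tau]$ at the points $\tau+z_j$ gives
$$\mathbb E[\min(M,a)]-\mathbb E[\min(M,\tau)]\le z_I\Pr[M>\tau]+\sum_{j=1}^Iz_jq_j\le\delta\,\mathrm{REV}+\sum_{j=1}^Iz_jq_j .$$

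Combining these bounds with (4) and (5), we get
$$(1-\delta)\mathrm{REV}-\mathbb E[\min(M,\tau)]\le\frac{32}{15}\sum_{j=0}^Iz_jq_j\le \frac{u(\tau)}2.$$
Lemma 2 with $B=(1-\delta)\mathrm{REV}$ yields $\mathbb E[X]\ge(1-3\delta)\mathrm{REV}$. $\square$

The probe tries a markup at each of $\Theta(L)$ scales. We now show that a truthful auction cannot do with fewer.

**Proposition 3.** If a prior-independent truthful auction on $k$ blocks earns $(1-\varepsilon)\mathrm{REV}$ on all regular instances with $n=2$, then $L\le10k+4\ln k+\ln1000$.

*Proof.* For $\theta\in(0,1/5]$, let the first buyer in each block have value $1$, and let the second be uniform on $[0,1+\theta]$. An informed seller can offer $1+\theta/2$ to the second buyer and otherwise sell to the first at price $1$. Thus $1+\theta^2/5\le\mathrm{REV}\le2$.

In the given auction, let $p_t$ be the price of the $t$-th uniform buyer, and let $\xi_t=(p_t-1)^+$. Define $f_\theta(z)=z(\theta-z)^+$, with $f_\theta(\infty)=0$. Then $f_\theta\le\theta^2/4$. A deterministic buyer pays at most $1$, so the expected revenue is at most $1+\sum_t\mathbb E[f_\theta(\xi_t)]$.

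With probability at least $1-k\theta$, all uniform buyers other than the $t$-th have value at most $1$. Given this event, their values are independent and uniform on $[0,1]$. The conditional law of $\xi_t$ therefore does not depend on $\theta$. Let $\zeta_t$ have this law. The revenue guarantee implies
$$\sum_{t=1}^k\mathbb E[f_\theta(\zeta_t)]\ge\frac{\theta^2}{5}-2\varepsilon-\frac{k^2\theta^3}{4}\ge\frac{\theta^2}{10}\qquad\text{whenever }\sqrt{40\varepsilon}\le\theta\le\frac1{5k^2}.$$

For every $z$ we have $\int_0^\infty f_\theta(z)\,\theta^{-3}d\theta\le1/2$. Integrating the last display against $\theta^{-3}d\theta$ gives
$$\frac k2\ge\frac1{10}\ln\frac{1}{5k^2\sqrt{40\varepsilon}} .$$
This also holds if the range of $\theta$ is empty, because the right-hand side is then negative. Rearranging proves the claim. $\square$
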